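\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}\def\tB{{\tens{B}}}\def\tE{{\tens{E}}}
\def\tI{{\tens{I}}}\def\tX{{\tens{X}}}\def\tY{{\tens{Y}}}
\def\mA{{\bm A}}\def\mD{{\bm D}}\def\mG{{\bm G}}\def\mI{{\bm I}}
\def\mW{{\bm W}}\def\mX{{\bm X}}
\def\va{{\bm a}}\def\vc{{\bm c}}\def\vd{{\bm d}}\def\ve{{\bm e}}
\def\vw{{\bm w}}\def\vz{{\bm z}}\def\vr{{\bm\rho}}\def\vdl{{\bm\delta}}
\def\R{{\mathbb R}}
\def\bcirc{{\mathrm{bcirc}}}
\def\err{{\mathrm{err}}}

\title{Limits of block Gauss-Seidel methods for least-norm t-product tensor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block Gauss-Seidel methods for t-product regression reduce the residual error at a linear rate, but on under-determined systems they can miss the least-norm solution. We determine how far step sizes, weights and block selection can repair this for the pseudoinverse-free method. For every $n\ge5$ we construct one system, with $n$ column slices and bounded condition number, on which $k$ steps with blocks of size at most $b<n$ leave relative error at least $c\min\{1,(n-b)/(bk)\}$. This holds for all blocks and all nonnegative weights in the stable range, even if they are chosen with knowledge of the solution. For bounded condition number and large $k$, an explicit schedule attains this order on every system. For a fixed partition with at least three blocks of size at least two, we also allow arbitrary real step sizes that do not depend on the right-hand side, and prove a lower bound of order $k^{-2}$ using $O(k^2)$ frontal slices. By transposition, the first bound gives an $\Omega(1/k)$ last-iterate bound for incremental gradient methods with any order and any stable step-size sequence.
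\end{abstract}

\maketitle

\section{Introduction}

Let $\tA\in\R^{m\times n\times p}$ and $\tB\in\R^{m\times l\times p}$. The subject of this paper is the solution $\tX^\ddagger=\tA^\dagger\tB$ of smallest Frobenius norm of the regression problem
\begin{equation}\label{eq:regression}
\min_{\tX\in\R^{n\times l\times p}}\|\tA\tX-\tB\|_F^2,
\end{equation}
in which tensors are multiplied by the t-product \cite{KM}.

Castillo et al.\ \cite{source} analyze two column-action methods for \eqref{eq:regression}: tensor randomized block Gauss-Seidel (TRBGS) and its pseudoinverse-free averaging variant (TRBAGS). They describe these methods as converging linearly to the least-norm solution. Their theorems bound $\|\tX^{(k)}-\tX^\ddagger\|_F$ when the minimizer is unique, and otherwise concern only the residual. In their under-determined experiments the residual tends to zero while the error stalls. They close by proposing the choice of step sizes and of averaging weights as directions for improvement.

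It is natural to hope that these parameters remove the stall. A schedule of $k$ steps has at least $k$ free parameters, whereas $\tX^\ddagger$ has a fixed number of entries. We show that on a suitable tensor this freedom cannot be used: within the stable range, the error made by early steps can never be undone by later ones.

\subsection{Notation}

We follow the notation of \cite{source}. Thus $[n]=\{1,\dots,n\}$, $\tA^*$ is the tensor transpose, $\tI$ is the identity tensor, and $\tE_j=\tI_{:j:}$. The block-circulant matrix $\bcirc(\tA)$ represents the map $\tX\mapsto\tA\tX$. We write $\|\tA\|$ for its spectral norm and $\kappa(\tA)$ for the ratio of its largest to its smallest nonzero singular value. For $\tX^\ddagger\neq0$, the relative error is
\[
\err_k=\|\tX^{(k)}-\tX^\ddagger\|_F\,/\,\|\tX^\ddagger\|_F .
\]
The non-bold, unsubscripted letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

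\begin{fact}[see \cite{KM}]\label{fact:fourier}
Let $\widehat\mA_0,\dots,\widehat\mA_{p-1}$ be the frontal slices of $\tA$ after a discrete Fourier transform along the third mode. Products, transposes and pseudoinverses act separately on these Fourier slices. The singular values of $\bcirc(\tA)$ are those of the slices, and $\|\tA\|_F^2=p^{-1}\sum_f\|\widehat\mA_f\|_F^2$.
\end{fact}

Given real matrices $\mA_0,\dots,\mA_{q-1}$ of the same size, put $p=2q-1$ and $\widehat\mA_f=\widehat\mA_{-f \bmod p}=\mA_f$. These slices are conjugate symmetric, so they define a real tensor. We say that it is \emph{assembled} from the given matrices.

\subsection{Gauss-Seidel methods and least-norm solutions}

Randomized Gauss-Seidel was analyzed in \cite{LL}. Its failure to find the least-norm solution of an under-determined matrix system is known from \cite{MNR}, where row updates are added to correct it; see also \cite{Du}. That failure concerns one particular sampling rule and step size. Optimal constant step sizes for two blocks are studied in \cite{PY}, and momentum is added to the tensor method in \cite{JKY}. We know of no earlier lower bound on the distance to the least-norm solution that covers arbitrary blocks and time-varying weights.

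\subsection{Incremental gradient methods}

Transposing a column-action method for an under-determined system gives a row-action method for an inconsistent one. There, small steps are the classical way to approach the least-squares solution \cite{CEG}.

The closest lower bounds concern $K$ passes over $N$ component functions with a strongly convex average. For a fixed cyclic order, the objective gap can be $\Omega(K^{-2})$ \cite{SS}. For arbitrary permutations, Rajput, Lee and Papailiopoulos \cite{RLP} prove a squared error of $\Omega(N^{-3}K^{-2})$. Cha, Lee and Yun \cite{CLY} improve this to $\Omega(N^{-2}K^{-2})$, and also treat averaged iterates and the dependence on conditioning. These three bounds assume a constant step size, and \cite{RLP} leaves variable step sizes as an open problem.

We borrow two ideas from \cite{RLP}: summing a potential over symmetric copies of a small problem, and alternating forward and backward sweeps. Our lower bounds are also related in spirit to order barriers for splitting methods \cite{Sheng,Suzuki} and to quadratic obstructions in control theory \cite{BM}, although we use no result from those works.

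\subsection{Contributions and Organization}

Section~\ref{sec:stable} treats nonnegative weights in the stable range. For $n\ge5$, condition numbers up to a sufficiently large constant, and large $k$, it shows that the best worst-case error with blocks of size $b<n$ is of order
\[
\frac{n-b}{b\,k}.
\]
A single tensor gives the lower bound for all $b$ and $k$. We also deduce the $\Omega(N^{-2}K^{-2})$ bound for the last iterate of incremental gradient methods with arbitrary stable step sizes.

Section~\ref{sec:real} removes all sign and size restrictions on the step sizes. It shows that, for a fixed partition with three blocks of size at least two, no schedule chosen before the right-hand side converges linearly with constants independent of $p$. The proofs are in Section~\ref{sec:proofs}.

\section{Methods and Main Results}

We concentrate on the averaging method, because TRBGS is insensitive to the column scaling on which $\tX^\ddagger$ depends. For example, let $\tB=\tI$ and let $\tA\in\R^{1\times2\times2}$ have Fourier slices $(1,1)$ and $(1,2)$. Single-column TRBGS, with any relaxation parameters, produces the same first coordinate in both slices. The least-norm solution has first coordinates $1/2$ and $1/5$.

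\subsection{Weighted block Gauss-Seidel with stable steps}\label{sec:stable}

A \emph{schedule} is a sequence of vectors $\vw_t\in\R^n$. The support of $\vw_t$ is the block used at step $t$, and its entries combine the step size with the averaging weights.

\begin{algorithm}
\caption{Weighted tensor block averaging Gauss-Seidel}\label{alg:main}
\begin{algorithmic}
\State $\tX^{(0)}=0$
\For{$t=1,\dots,k$}
\State $\tX^{(t)}=\tX^{(t-1)}-\sum_{j=1}^n w_{t,j}\,\tE_j\tA_{:j:}^*\big(\tA\tX^{(t-1)}-\tB\big)$
\EndFor
\State \Return $\tX^{(k)}$
\end{algorithmic}
\end{algorithm}

TRBAGS is the case in which $\vw_t$ is $\omega$ times the indicator vector of a random block $\tau_t$. We call a schedule \emph{stable} if
\begin{equation}\label{eq:stable}
0\le w_{t,j}\le 2/\|\tA_{:j:}\|^2\qquad\text{for all }t\text{ and }j.
\end{equation}
The step-size condition $0<\omega<2/\max_\tau\|\tA_{:\tau:}\|^2$ of \cite[Theorem 2]{source} implies \eqref{eq:stable}. More generally, \eqref{eq:stable} holds for all nonnegative weights whose step cannot increase the norm of any residual.

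\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. For every $n\ge5$ there is a tensor $\tA\in\R^{2\times n\times p}$, with $p=22\binom n5-1$ and $\kappa(\tA)\le\kappa_0$, such that $\tA\tX=\tI$ is consistent and every stable schedule for this system satisfies the following.
\begin{enumerate}
\item[(i)] If $1\le b<n$, $k\ge 1$, and each of $\vw_1,\dots,\vw_k$ has at most $b$ nonzero entries, then
\[
\err_k\ge c\,\min\Big\{1,\frac{n-b}{b\,k}\Big\}.
\]
\item[(ii)] If the entries of some $\vw_t$ are not all equal, then $\inf_{k\ge t}\err_k>0$.
\end{enumerate}
\end{theorem}

The theorem holds for each schedule, and hence on every run of a random, greedy or otherwise adaptive rule. By (ii), a stable schedule can converge to $\tX^\ddagger$ on this system only if every step is a full gradient step. The next result shows that the dependence on $n$, $b$ and $k$ in (i) is sharp for large $k$.

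\begin{theorem}\label{thm:upper}
Let $\tA\in\R^{m\times n\times p}$ be nonzero, $\kappa=\kappa(\tA)$, $1\le b<n$ and $K_0=\lceil16n^5\kappa^4\rceil$. For $k\ge2n^3K_0^2$ there is a schedule, depending only on $n,b,k,\kappa$ and $\|\tA\|$, such that
\[
\err_k\le 68\,\kappa^4\,\frac{n-b}{b\,k}
\]
for every $\tB$ with $\tX^\ddagger\ne0$. Each step uses a block of $b$ columns with one common step size in $[0,\|\tA\|^{-2}]$.
\end{theorem}

Thus, in this regime, unequal weights and knowledge of the solution improve the worst-case error by at most a constant factor. Transposition gives the following consequence of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:ig}
There are five convex, $L$-smooth quadratics $f_1,\dots,f_5$ on $\R^{210}$, whose sum is strongly convex with minimizer $\bm y_*\neq0$, with the following property. For all indices $j_t\in[5]$ and all step sizes $\alpha_t\in[0,2/L]$, the iterates $\bm y_0=0$, $\bm y_t=\bm y_{t-1}-\alpha_t\nabla f_{j_t}(\bm y_{t-1})$ satisfy
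\[
\|\bm y_k-\bm y_*\|\ge c\,\|\bm y_*\|/k\qquad(k\ge1).
\]
\end{corollary}

If $5$ divides $N$, repeating each function $N/5$ times gives squared error $\Omega(N^{-2}K^{-2})$ after $K$ passes over $N$ components. The step size may change at every update and may depend on the order and on the iterate.

\subsection{Block Gauss-Seidel with unrestricted step sizes}\label{sec:real}

One may still hope to gain from negative steps or from very long ones. We now allow both, with a single step size for each block update as in TRBAGS.

\begin{theorem}\label{thm:real}
Let $T$ be a partition of $[n]$ with at least three blocks of size at least two, and let $k\ge1$. There is a tensor $\tA\in\R^{2\times n\times p}$, with $p=12(8k+1)^2-1$ and $\kappa^2(\tA)\le3$, with the following property. For any blocks $\tau_1,\dots,\tau_k\in T$ and any $\omega_1,\dots,\omega_k\in\R$, there is a right-hand side $\tB\in\R^{2\times1\times p}$ for which the system is consistent and the schedule $\vw_t=\omega_t\bm1_{\tau_t}$ has
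\[
\err_k\ge\frac1{20000\,k^2}.
\]
\end{theorem}

Here the tensor depends on $k$, and the schedule may depend on $\tA$ but not on $\tB$. We do not claim that the exponent $2$ is sharp.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Lemmas}

Both lower bounds use the familiar transposition between column and row methods. On a real Fourier slice $\mA$, with right-hand side $\mI$, Algorithm~\ref{alg:main} reads
\begin{equation}\label{eq:slice}
\mX_0=0,\qquad \mX_t=\mX_{t-1}+\mW_t\mA^\top(\mI-\mA\mX_{t-1}),\qquad \mW_t=\mathrm{diag}(\vw_t).
\end{equation}

\begin{lemma}\label{lem:dual}
For $\vc\in\R^n$, define backward in time
\begin{equation}\label{eq:dual}
\ve_k=0,\qquad \ve_{t-1}=\ve_t+\mA\mW_t(\vc-\mA^\top\ve_t).
\end{equation}
Then $\ve_0=\mX_k^\top\vc$. If $\mA\vc=0$, then $\|\ve_0\|\le\|\mX_k-\mA^\dagger\|\,\|\vc\|$.
\end{lemma}

\begin{proof}
Let $\bm S_t=\mI-\mA\mW_t\mA^\top$, which is symmetric. Then $\mI-\mA\mX_t=\bm S_t\cdots\bm S_1$, and so
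\[
\mX_k^\top\vc=\sum_{t=1}^k\bm S_1\cdots\bm S_{t-1}\mA\mW_t\vc .
\]
Unrolling \eqref{eq:dual} gives the same sum. If $\mA\vc=0$, then $(\mA^\dagger)^\top\vc=0$, which gives the inequality.
\end{proof}

We next describe the slices used for Theorem~\ref{thm:lower}. Fix
\[
\gamma=1.02,\qquad \nu=1-\frac\gamma2=0.49,\qquad \lambda=1-\frac{2\nu}5=0.804,\qquad g_*=\frac3{3+\gamma},
\]
and note that
\begin{equation}\label{eq:ell}
\ell:=1-\nu g_*=\tfrac52(1-g_*)=\tfrac56\gamma g_* .
\end{equation}
Let $S\subset[n]$ have five elements, and let $\pi=\{i<j\}\subset S$. Define $\mA_{S,\pi}\in\R^{2\times n}$ by its columns. Column $i$ is $(\sqrt\gamma,0)^\top$ and column $j$ is $(0,\sqrt\gamma)^\top$. The other three columns in $S$ equal $(1,1)^\top/\sqrt2$, and all remaining columns are zero. The squared singular values are $\gamma$ and $\gamma+3$.

Let $\vc$ have entries $-\sqrt\gamma\,g_*$ on $\pi$, entries $\sqrt2(1-g_*)$ on $S\setminus\pi$, and zeros elsewhere. Then $\mA_{S,\pi}\vc=0$. For a nonnegative weight vector $\vw$, write
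\[
h=\sum_{r\in S}w_r,\qquad u=h-w_i-w_j,\qquad v=\sum_{r\in S}\Big(w_r-\frac h5\Big)^2\le h^2 .
\]
Put $\vr_*=(g_*,g_*)$ and $\vr=\vr_*+\ve$. With $\bar\rho=(\rho_1+\rho_2)/2$, one step of \eqref{eq:dual} becomes
\begin{equation}\label{eq:step}
\rho_1^+=(1-\gamma w_i)\rho_1+u(1-\bar\rho),\qquad
\rho_2^+=(1-\gamma w_j)\rho_2+u(1-\bar\rho).
\end{equation}
For $h\le1/2$, this map preserves the triangle $\Delta=\{\vr:\rho_1,\rho_2\ge0,\ \bar\rho\le1\}$.

Columns $i$ and $j$ have the same effect on the product $\rho_1\rho_2\in[0,1]$, so we build a potential from this product. For $s\in[0,1]$, let
\[
\phi(s)=\max_{\sqrt s\le x\le1}2x(1-x)=
\begin{cases}1/2,&s\le1/4,\\ 2\sqrt s-2s,&s\ge1/4,\end{cases}
\]
and define
\[
\chi(s)=\frac{\phi(s)}{\gamma s+\phi(s)},\qquad
\Theta(s)=\int_s^{g_*^2}\frac{dx}{\gamma x+\phi(x)},\qquad
\Psi(\vr)=\Theta(\rho_1\rho_2).
\]
The denominator lies in $[1/2,\gamma]$, and $\phi'$ is Lipschitz. Hence $\Theta$ is decreasing and bi-Lipschitz, and $\Psi$ has a Lipschitz Hessian on $\Delta$. Also $\Psi(\vr_*)=0$. The second lemma says that $\chi$, as a function of $\Theta$, lies below its tangent line at $\Theta=0$.

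\begin{lemma}\label{lem:tangent}
For all $s\in[0,1]$, we have $\chi(s)\le\frac25+\lambda\Theta(s)-c\,\Theta(s)^2$.
\end{lemma}

\begin{proof}
Regard $\chi$ as a function of $\Theta$, and put $\Gamma=\frac25+\lambda\Theta-\chi$. For $s=g^2\ge1/4$ we have $\gamma s+\phi(s)=2g(1-\nu g)$, and therefore
\begin{equation}\label{eq:theta}
\Theta=\frac1\nu\log\frac{1-\nu g}{\ell},\qquad
\chi=\frac{1-g}{1-\nu g},\qquad
\frac{d\chi}{d\Theta}=1-\nu\chi .
\end{equation}
At $g=g_*$ this gives $\Theta=0$, $\chi=2/5$ and $d\chi/d\Theta=\lambda$. Moreover, $\Gamma''=\nu(1-\nu\chi)\ge\nu(1-\nu)$. Thus $\Gamma\ge\frac12\nu(1-\nu)\Theta^2$ for $s\ge1/4$.

For $s\le1/4$ we have $d\chi/d\Theta=\gamma\chi$, so $\Gamma$ is concave on this range. It is positive at the endpoint $s=1/4$ by the previous paragraph. At the other endpoint, $\chi(0)=1$ and
\[
\Theta(0)=\frac1\nu\log\frac{1-\nu/2}{\ell}+\frac1\gamma\log\Big(1+\frac\gamma2\Big)>0.35+0.40 ,
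\]
so $\Gamma>0.4+0.804\cdot0.75-1>0$. Hence $\Gamma\ge c$ for $s\le1/4$. Since $\Theta$ is bounded, the claim follows.
\end{proof}

The third lemma estimates the change of the potential in one step, to second order.

\begin{lemma}\label{lem:onestep}
If $\vr\in\Delta$ and $h\le1/2$, then
\begin{equation}\label{eq:onestep}
\Psi(\vr^+)\ge\Psi(\vr)+w_i+w_j-h\,\chi(\rho_1\rho_2)+q_\pi-C\sqrt h\,\big(v+h\Psi(\vr)^2\big),
\end{equation}
where
\[
q_\pi=\frac{3\gamma}{20}(w_i-w_j)^2-\frac\nu2\Big(w_i+w_j-\frac{2h}5\Big)^2 .
\]
\end{lemma}

\begin{proof}
Write $g=\sqrt{\rho_1\rho_2}$, $\ve=\vr-\vr_*$ and $\vdl=\vr^+-\vr$. Since $\bar\rho\ge g$, we have $2\bar\rho(1-\bar\rho)\le\phi(g^2)$. The first-order term therefore satisfies
\[
\nabla\Psi(\vr)\cdot\vdl
=\frac{\gamma(w_i+w_j)g^2-2u\bar\rho(1-\bar\rho)}{\gamma g^2+\phi(g^2)}
\ge w_i+w_j-h\,\chi(g^2).
\]

Let $Q$ be the quadratic term of the Taylor expansion of $\Psi$ at $\vr_*$. At the point $\vr_*+(x+z,x-z)$, the geometric mean is $g_*+x-z^2/(2g_*)$ up to third order. By \eqref{eq:theta},
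\[
Q(x+z,x-z)=\frac{z^2}{2g_*\ell}-\frac{\nu x^2}{2\ell^2}.
\]
Let $\vd$ be the value of $\vdl$ when $\vr=\vr_*$. By \eqref{eq:ell} and \eqref{eq:step}, it has coordinates
\[
x=-\ell\Big(w_i+w_j-\frac{2h}5\Big),\qquad z=-\frac{\gamma g_*}2(w_i-w_j).
\]
Thus $Q(\vd)=q_\pi$ and $\|\vd\|\le C\sqrt v$. For general $\vr$ we have $\|\vdl-\vd\|\le\gamma h\|\ve\|$.

Because the Hessian is Lipschitz and $\sqrt v\le h$, Taylor's theorem gives
\begin{align*}
\big|\Psi(\vr^+)-\Psi(\vr)-\nabla\Psi(\vr)\cdot\vdl-q_\pi\big|
&\le|Q(\vdl)-Q(\vd)|+C(\|\ve\|+\|\vdl\|)\|\vdl\|^2\\
&\le C\big(h\|\ve\|\sqrt v+h^2\|\ve\|^2+hv\big)\\
&\le C\sqrt h\,\big(v+h\|\ve\|^2\big).
\end{align*}
This proves \eqref{eq:onestep} wherever $\|\ve\|\le C|\Psi(\vr)|$. Since $|\Psi(\vr)|\ge c|g-g_*|$ and $g_*>2/3$, this covers all points with $\rho_1=\rho_2$ and all points with $g\le2/3$.

It remains to treat $g>2/3$. We compare $\vr=(\bar\rho+z,\bar\rho-z)$ with the diagonal point $\tilde\vr=(g,g)$. By \eqref{eq:step},
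\begin{multline*}
\rho_1^+\rho_2^+=g^2(1-\gamma w_i)(1-\gamma w_j)+u\big(2-\gamma(w_i+w_j)\big)\bar\rho(1-\bar\rho)\\
-\gamma u(1-\bar\rho)(w_i-w_j)z+u^2(1-\bar\rho)^2 .
\end{multline*}
The same formula holds for $\tilde\vr$, with $(\bar\rho,z)$ replaced by $(g,0)$. Now $\bar\rho-g=z^2/(\bar\rho+g)\ge z^2/2$, so
\[
\bar\rho(1-\bar\rho)-g(1-g)=-(\bar\rho-g)(\bar\rho+g-1)\le-z^2/6 .
\]
Using also $2-\gamma(w_i+w_j)\ge1$ and $(1-\bar\rho)^2\le(1-g)^2$, we obtain
\[
\rho_1^+\rho_2^+-\tilde\rho_1^+\tilde\rho_2^+\le u\Big(-\frac{z^2}6+\gamma|w_i-w_j|\,|z|\Big)\le Chv .
\]
As $\Theta$ is decreasing and Lipschitz, $\Psi(\vr^+)\ge\Psi(\tilde\vr^+)-Chv$. The right side of \eqref{eq:onestep} is the same at $\vr$ and at $\tilde\vr$, and the inequality is already proved at $\tilde\vr$. Enlarging $C$ completes the proof.
\end{proof}

A single $q_\pi$ can have either sign. The last lemma shows that the sum over the ten pairs in $S$ is a positive multiple of $v$, and that this gain survives all later steps of the recursion. For a schedule, let $h_{S,t}$ and $v_{S,t}$ be the values of $h$ and $v$ for $\vw_t$, and put $H_S(t)=\sum_{s\le t}h_{S,s}$. Let
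\[
\varepsilon_S=\sum_{\pi\subset S,\ |\pi|=2}\big\|\mX_k^{S,\pi}-\mA_{S,\pi}^\dagger\big\|_F,
\]
where $\mX_k^{S,\pi}$ is the iterate \eqref{eq:slice} for $\mA_{S,\pi}$.

\begin{lemma}\label{lem:five}
There is an absolute constant $h_0\in(0,1/4]$ such that every nonnegative schedule with $h_{S,t}\le h_0$ for all $t$ satisfies
\begin{equation}\label{eq:five}
\varepsilon_S\ge c\sum_{t=1}^k v_{S,t}\,e^{-H_S(t-1)} .
\end{equation}
If in addition $H_S(k)\le1/2$, then $\varepsilon_S\ge c$.
\end{lemma}

\begin{proof}
Run \eqref{eq:step} for all ten pairs with the same weights, and put $\Phi=\sum_\pi\Psi(\vr_\pi)$. Summing over $\pi=\{i,j\}$, we have
\[
\sum_\pi(w_i+w_j)=4h,\qquad \sum_\pi(w_i-w_j)^2=5v,\qquad \sum_\pi\Big(w_i+w_j-\frac{2h}5\Big)^2=3v .
\]
Hence $\sum_\pi q_\pi=(\frac34\gamma-\frac32\nu)v=\frac32(\gamma-1)v$. Lemmas~\ref{lem:tangent} and~\ref{lem:onestep} give
\[
\Phi^+\ge(1-\lambda h)\Phi+\Big(\frac32(\gamma-1)-C\sqrt h\Big)v+h\big(c-C\sqrt h\big)\sum_\pi\Psi(\vr_\pi)^2 .
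\]
For a sufficiently small $h_0$, it follows that
\[
\Phi^+\ge(1-\lambda h)\Phi+(\gamma-1)v .
\]
The recursion \eqref{eq:dual} starts at time $k$ with $\Phi=0$. Since $1-\lambda h\ge e^{-h}$ for $0\le h\le1/4$, at time $0$ we have
\[
\Phi\ge(\gamma-1)\sum_{t=1}^kv_{S,t}\,e^{-H_S(t-1)}.
\]
On the other hand, $\Psi$ is Lipschitz and vanishes at $\vr_*$, so $\Phi\le C\varepsilon_S$ by Lemma~\ref{lem:dual}. This proves \eqref{eq:five}.

For the last claim, fix $\mA=\mA_{S,\pi}$. The matrix $\mA(\mA^\dagger-\mX_k)=\bm S_k\cdots\bm S_1$ has smallest singular value at least $\prod_t(1-\gamma h_{S,t})\ge1-\gamma/2$, while $\|\mA\|^2=\gamma+3$.
\end{proof}

\subsection{Proofs of main results for stable steps}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each five-element set $S$, take the ten matrices $\mA_{S,\pi}$, together with one further copy of one of them multiplied by $\sqrt{10/h_0}$. Assemble $\tA$ from these $11\binom n5$ matrices. Every slice has full row rank, so the system is consistent, and $\kappa^2(\tA)\le40/h_0$.

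The scaled copies give $\|\tA_{:j:}\|^2\ge10/h_0$ for every $j$. A stable schedule therefore has $h_{S,t}\le h_0$ for all $S$ and $t$, and Lemma~\ref{lem:five} applies. By Fact~\ref{fact:fourier}, $\|\tX^\ddagger\|_F^2\le2$, and $\|\tX^{(k)}-\tX^\ddagger\|_F$ is at least the mean of the errors in the $p$ slices. Consequently,
\begin{equation}\label{eq:average}
\err_k\ge c\,\mathbb E_S[\varepsilon_S],
\end{equation}
where $S$ is a uniformly random five-element subset of $[n]$.

If $\vw_t$ has unequal entries, then $v_{S,t}>0$ for some $S$. The corresponding term of \eqref{eq:five} is positive and does not depend on $k\ge t$. This proves (ii).

For (i), let $H_j(t)=\sum_{s\le t}w_{s,j}$. We will use the following elementary bound: if $J\subset[n]$ omits fewer than $\lceil n/5\rceil$ indices, then
\begin{equation}\label{eq:count}
\frac{|J|-r}{n-r}\ge1-\frac{\lceil n/5\rceil-1}{n-4}\ge\frac12\qquad(0\le r\le4).
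\end{equation}

Suppose first that fewer than $\lceil n/5\rceil$ indices have $H_j(k)\ge1/10$. By \eqref{eq:count}, $H_S(k)\le1/2$ with probability at least $2^{-5}$. Lemma~\ref{lem:five} and \eqref{eq:average} then give $\err_k\ge c$.

Otherwise, let $t_*\in[k]$ be the first time at which at least $\lceil n/5\rceil$ indices have $H_j(t_*)\ge1/10$. The set $J=\{j:H_j(t_*-1)<1/10\}$ satisfies \eqref{eq:count}. Call $j$ \emph{live} at time $t\le t_*$ if $H_j(t-1)<1/5$, and put
\[
\Sigma=\sum_{t\le t_*}\ \sum_{\substack{i<j\\ \text{both live at }t}}(w_{t,i}-w_{t,j})^2 .
\]
A given pair lies in $S$ with probability $10/\binom n2$. Conditionally on this, the other three elements lie in $J$ with probability at least $1/8$. If the pair is live at time $t$, then $H_S(t-1)<1$ on this event. Since $5v_{S,t}=\sum_{\{i,j\}\subset S}(w_{t,i}-w_{t,j})^2$, inequalities \eqref{eq:five} and \eqref{eq:average} give
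\[
\err_k\ge c\,\Sigma/n^2 .
\]
It remains to show that $\Sigma\ge c\,n^2(n-b)/(bk)$. Let $E$ be the set of indices that are not live at time $t_*$. It is disjoint from $J$, so $|E|<n/5$.

\emph{Case 1: $|E|\le(n-b)/2$.} At every time $t\le t_*$, at least $(n-b)/2$ live indices have weight zero. Each index with $H_j(t_*)\ge1/10$ receives total weight at least $1/10$ while it is live. So the live weights sum to at least $n/50$, and at most $bk$ of them are nonzero. By the Cauchy--Schwarz inequality,
\[
\Sigma\ge\frac{n-b}2\sum_{t\le t_*}\ \sum_{j\text{ live at }t}w_{t,j}^2\ge\frac{n-b}{2}\cdot\frac{(n/50)^2}{bk}.
\]

\emph{Case 2: $|E|>(n-b)/2$.} Then $b>3n/5$. Take $i\in E$ and $j\in J$, and let $t_i<t_*$ be the first time with $H_i(t_i)\ge1/5$. Both indices are live through time $t_i$, and $H_i(t_i)-H_j(t_i)>1/10$. By the Cauchy--Schwarz inequality, this pair contributes at least $1/(100k)$ to $\Sigma$. Therefore
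\[
\Sigma\ge\frac{|E|\,|J|}{100k}\ge\frac{(n-b)\,n}{250k}\ge c\,n^2\,\frac{n-b}{bk}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $\|\tA\|=1$, and let $\mG=\bcirc(\tA)^\top\bcirc(\tA)$. Its nonzero eigenvalues lie in $[\kappa^{-2},1]$. For $i\in[n]$, let $\tau_i=\{i,\dots,i+b-1\}$ modulo $n$. Let $\mD_i$ be the diagonal projection onto the corresponding coordinates, so that $\sum_i\mD_i=b\mI$. By the normal equations, a step on $\tau_i$ multiplies the unfolded error by $\mI-\omega\mD_i\mG$.

A \emph{sweep} uses the blocks $\tau_1,\dots,\tau_n,\tau_n,\dots,\tau_1$ with the step size $\omega=h/(2b)$, where $0<h\le1/(4n^5\kappa^2)$. The linear term of its error matrix is $-h\mG$. Since the order is a palindrome, the quadratic term is
\[
\omega^2\Big(2b^2\mG-\sum_{i=1}^n\mD_i\mG\mD_i\Big)\mG .
\]
With $\theta=b/n$, we have $\sum_i\mD_i\mG\mD_i=(b^2/n)\mG+\bm N$, where
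\[
0\preceq\bm N=\sum_i(\mD_i-\theta\mI)\mG(\mD_i-\theta\mI)\preceq b(1-\theta)\mI .
\]
Put $\zeta=(n-b)/(nb)\in[n^{-2},1]$. Then $\omega^2\|\bm N\|\le\zeta h^2/4$. The terms of degree at least three sum to $\bm M\mG$ with $\|\bm M\|\le(2n\omega)^3\le(nh)^3\le\zeta h^2/4$. Hence a sweep multiplies the error by
\[
\mI-h\mG+\Big(\frac12-\frac1{4n}\Big)h^2\mG^2+\bm F\mG,\qquad \|\bm F\|\le\zeta h^2/2 .
\]
Split the error into its components in the range and in the kernel of $\mG$. If the first has norm $r$ before the sweep, then afterwards its norm is at most
\[
(1-h/\kappa^2+h^2)\,r\le\big(1-h/(2\kappa^2)\big)\,r .
\]
The second component changes by at most $\zeta h^2r$.

Perform $K=\lfloor k/(2n)\rfloor$ sweeps, and give any remaining steps size zero. In sweep $s$, take $h=4\kappa^2/m_s$ with $m_s=K+K_0+1-s$. This value is in the allowed range, and the contraction factor is at most $1-2/m_s\le(1-1/m_s)^2$. The initial error lies in the range of $\mG$. Thus, before sweep $s$, the range component has norm at most $(m_s/m_1)^2\|\tX^\ddagger\|_F$. It follows that
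\[
\err_k\le\frac{K_0^2}{m_1^2}+\sum_{s=1}^K\zeta\,\frac{16\kappa^4}{m_s^2}\cdot\frac{m_s^2}{m_1^2}
\le\frac{K_0^2}{K^2}+\frac{16\kappa^4\zeta}K\le\frac{17\kappa^4\zeta}{K},
\]
where we used $K\ge n^2K_0^2$. Finally, $K\ge k/(4n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ig}]
Take the tensor of Theorem~\ref{thm:lower} with $n=5$, so that $p=21$. On $\R^{2\times5\times21}$, define
\[
f_j(\tY)=\tfrac12\|\tA_{:j:}^*\tY-\tE_j^*\|_F^2,\qquad L=\max_j\|\tA_{:j:}\|^2 .
\]
The sum is strongly convex, with minimizer $(\tA^\dagger)^*$. In each Fourier slice, a gradient step acts on the columns of $\tY$ by \eqref{eq:dual}, with $\vc$ running through the standard basis. By Lemma~\ref{lem:dual}, the $k$th iterate is $(\tX^{(k)})^*$, where $\tX^{(k)}$ comes from the reversed schedule with $\tB=\tI$. That schedule is stable, so Theorem~\ref{thm:lower}(i) applies with $b=1$.
\end{proof}

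\subsection{Proof of the main result for unrestricted step sizes}

We replace the potential by an exact identity, and use the first long step to annihilate all terms that could have the wrong sign.

We need Bernstein's inequality: a trigonometric polynomial $f$ of degree at most $d$ satisfies $\|f'\|_\infty\le d\|f\|_\infty$. Let $P$ be a polynomial of degree at most $2k$, and let $\Lambda=\{\cos(i\pi/(8k)):0\le i\le8k\}$. Applying the inequality to $P(\cos x)$ gives
\begin{equation}\label{eq:bernstein}
|P'(0)|\le2k\max_{[-1,1]}|P|,\qquad \max_{[-1,1]}|P|\le2\max_\Lambda|P| .
\end{equation}
The second bound, a standard one (cf.\ \cite{EZ}), holds because every angle in $[0,\pi]$ is within $\pi/(16k)$ of a grid angle and $\pi/8<1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Label three blocks of size at least two by $1,2,3$, and choose two columns in each. All other columns of $\tA$ will be zero. A step on any other block has no effect, so we replace it by a step of size zero on block $1$. Write $j_t\in[3]$ for the block used at time $t$.

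For $r\in[3]$ and $\alpha\in[-1,1]$, let $\va\in\R^3$ have $a_r=\alpha$ and its other entries equal to $1$. For $r=3$ put
\[
\vc^{(1)}=(1,-1,0),\qquad \vc^{(2)}=(\alpha/2,\alpha/2,-1),
\]
and for the other values of $r$ permute the coordinates accordingly. Both vectors are orthogonal to $\va$ and have norm at most $\sqrt2$. For $\vc\in\{\vc^{(1)},\vc^{(2)}\}$ and $\eta\in[-1,1]$, let $\mA$ be the matrix whose two chosen columns in block $j$ are
\[
\begin{pmatrix}\sqrt2\,a_j&0\\ \eta c_j/\sqrt2&a_j\end{pmatrix}.
\]
Then $\mA\mA^\top=\mathrm{diag}(2\|\va\|^2,\ \|\va\|^2+\eta^2\|\vc\|^2/2)$ has eigenvalues in $[2,6]$. Assemble $\tA$ from the $6(8k+1)^2$ matrices with $\alpha,\eta\in\Lambda$. Then $\kappa^2(\tA)\le3$, and every right-hand side gives a consistent system.

Suppose, for a contradiction, that $\err_k\le\epsilon:=1/(20000k^2)$ for every $\tB\ne0$. Taking $\tB$ supported on the frequencies $\pm f$ shows that $\|\mX_k-\mA^\dagger\|\le\epsilon/\sqrt2$ for each assembled matrix.

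\emph{The identity.} Apply Lemma~\ref{lem:dual} to the null vector of $\mA$ with entries $(0,c_j)$ on the chosen columns of block $j$ and zeros elsewhere. Write $\ve_t=(y_t,z_t)$. With $j=j_t$ and $\omega=\omega_t$, the recursion is
\begin{align*}
y_{t-1}&=(1-2\omega a_j^2)y_t-\omega\eta a_jc_jz_t,\\
z_{t-1}&=z_t+\omega\big(a_jc_j-\eta a_jc_jy_t-(a_j^2+\eta^2c_j^2/2)z_t\big).
\end{align*}
Put $F_t=\prod_{s\le t}(1-2\omega_sa_{j_s}^2)$. At $\eta=0\in\Lambda$, the number $F_k$ is the upper left entry of $\mI-\mA\mX_k$.

The quantities $y_0$, $z_0$ and $F_k$ are polynomials of degree at most $2k$ in each of $\alpha$ and $\eta$. On the grid, $|y_0|,|z_0|\le\epsilon$ and $|F_k|\le\sqrt3\,\epsilon$. By \eqref{eq:bernstein}, all three are at most $4\epsilon$ in absolute value on $[-1,1]^2$.

Let $Y_t=-\partial_\eta y_t|_{\eta=0}$, so that $|Y_0|\le8k\epsilon$ by \eqref{eq:bernstein}. From now on, evaluate $z_t$ at $\eta=0$. Then
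\[
Y_{t-1}=(1-2\omega a_j^2)Y_t+\omega a_jc_jz_t,\qquad z_{t-1}-z_t=\omega a_j(c_j-a_jz_t).
\]
Expanding $z_{t-1}^2$ gives
\[
z_{t-1}^2-2Y_{t-1}=(1-2\omega a_j^2)(z_t^2-2Y_t)+(z_{t-1}-z_t)^2 .
\]
Since $z_k=Y_k=0$, it follows that
\[
\sum_{t=1}^kF_{t-1}(z_{t-1}-z_t)^2=z_0^2-2Y_0\le32k\epsilon .
\]
Let $\vz_t\in\R^2$ collect the values of $z_t$ for $\vc^{(1)}$ and $\vc^{(2)}$. For every $r$ and $\alpha$, we have
\begin{equation}\label{eq:energy}
\sum_{t=1}^kF_{t-1}\|\vz_{t-1}-\vz_t\|^2\le64k\epsilon .
\end{equation}

\emph{The choice of $r$ and $\alpha$.} If every $\omega_t<1/2$, take $r=1$ and $\alpha=1$. Then every $F_t$ is positive. Otherwise, let $s$ be the first time with $\omega_s\ge1/2$, and take $r=j_s$ and $\alpha=(2\omega_s)^{-1/2}$. Then $F_t>0$ for $t<s$, and $F_t=0$ for $t\ge s$. In both cases $0<a_j\le1$ for all $j$, and every term of \eqref{eq:energy} is nonnegative.

Let $t_*$ be the first time with $|F_{t_*}-1|\ge1/2$. It exists because $F_0=1$ and $|F_k|\le4\epsilon$. For $t\le t_*$ we have $1/2<F_{t-1}<3/2$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
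\[
\sum_{t\le t_*}\|\vz_{t-1}-\vz_t\|\le\sqrt{128k^2\epsilon}=0.08 .
\]
Since $\|\vz_0\|\le6\epsilon$, this gives $\|\vz_t\|\le1/2$ for $t\le t_*$. Each vector $(c_j^{(1)},c_j^{(2)})$ has norm at least $1$. The recursion for $z_t$ therefore gives $\|\vz_{t-1}-\vz_t\|\ge\frac12|\omega_t|a_{j_t}^2$ for $t\le t_*$. We conclude that
\[
\frac12\le|F_{t_*}-1|\le\sum_{t\le t_*}2|\omega_t|a_{j_t}^2F_{t-1}\le6\sum_{t\le t_*}\|\vz_{t-1}-\vz_t\|\le0.48,
\]
which is a contradiction.
\end{proof}

\section{Conclusion}

Tuning cannot remove the uniqueness assumption from the linear error bound for TRBAGS in \cite{source}. With stable nonnegative weights, $n\ge5$, condition numbers up to a sufficiently large constant, and large $k$, the optimal worst-case distance to the least-norm solution is of order $(n-b)/(bk)$. On the partitions covered by Theorem~\ref{thm:real}, even unrestricted step sizes, chosen before the right-hand side, give no linear rate that is uniform in $p$. These bounds concern Algorithm~\ref{alg:main}. They do not apply to methods that add row updates or momentum, or that hold the residual fixed during a sweep.

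Two questions remain. We have not determined the optimal dependence on $\kappa(\tA)$, and we have not optimized $\kappa_0$ or the threshold on $k$ in Theorem~\ref{thm:upper}. It is also open whether the bound $k^{-2}$ for unrestricted step sizes can be raised to $k^{-1}$.

\end{document}
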